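\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{booktabs}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\Cov}{Cov}

\title{\LARGE \bf A Sharp Worst-Case Threshold for Equilibrium Uniqueness\\ in the Memory Market Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Memory Market Game of Wadhwa and Sultana, budgeted agents raise or lower the scores of past events, and a softmax rule turns scores into visibility. For quadratic costs, they prove uniqueness and convergence in a range of softmax gains that shrinks with the number of agents. We treat costs of power $1+\tau$ for every $0<\tau\le1$, using an explicit index $\Gamma$ that counts only the agents able to act on one pair of events. If $\Gamma\le1$, there is exactly one pure equilibrium, whatever the budgets. If $\Gamma<1$, it is also the only correlated equilibrium. For equal preservation and suppression costs the threshold is exact: for every eligibility pattern and all stake ranges with $\Gamma>1$, some instance has two pure equilibria. For equal quadratic costs, projected-gradient play converges geometrically throughout $\Gamma<1$, at rate $\Gamma$ for a suitable step. The earlier condition requires $\Gamma<0.077$. For $\tau>1$, a fixed two-agent instance has multiple equilibria at every small gain.
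\end{abstract}

%==============================================================================
\section{INTRODUCTION}

A platform that displays a small part of a large record invites interested parties to compete over what is seen. The more sharply its display responds to scores, the more each party's effort changes the incentives of the others. Past some point, the same record can support several outcomes. A designer who chooses that sharpness needs to know where this point lies.

Wadhwa and Sultana \cite{WS} formalize the competition as the Memory Market Game (MMG). In it, $n$ agents buy effort at a cost of power $1+\tau$, and a softmax with gain $\lambda$ divides a capacity $M$. Their main result \cite[Thm.~2]{WS} concerns $\tau=1$. It gives a unique pure equilibrium, and geometric convergence of projected-gradient play, when
\begin{equation}\label{eq:old}
L:=5n\lambda^2M\hat g<2c,
\end{equation}
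where $\hat g$ is the largest absolute stake and $c$ the smaller of the two unit costs.

We make four contributions, organized around the index $\Gamma$ of Definition~\ref{def:index}. First, for $0<\tau\le1$ the pure equilibrium exists and is unique if $\Gamma\le1$, and it is the only correlated equilibrium if $\Gamma<1$. The index does not grow with $n$ when stakes are bounded and boundedly many agents can act on each event. Condition \eqref{eq:old} forces $\Gamma<0.077$. Second, for $\Gamma<1$ a first-order response dynamic converges geometrically under bounded delays and asynchrony. At $\tau=1$, synchronous projected-gradient play converges in the same region, after a rescaling of coordinates if the unit costs differ. Third, for equal unit costs, $\Gamma\le1$ is the weakest possible condition for uniqueness that holds over all importances, all budgets and all stakes of given ranges. This is true for each eligibility pattern separately. Fourth, we give the corresponding threshold at $\tau=0$ and show that low gain does not guarantee uniqueness for any $\tau>1$.

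\textit{Related literature:}
Logit contests go back to Hirshleifer \cite{Hirshleifer}, and Ewerhart and Sun \cite{ES} study their $n$-player equilibria. Apart from \cite{WS}, the closest result is that of Drousiotis, Spirakis and Nikoletseas \cite[Prop.~3.8, Thm.~3.10]{DSN}, in which each agent promotes and values only its own item. The scalar curvature constant $1/(6\sqrt3)$ appears there. They allow general strongly convex costs, which we do not. For a common quadratic cost, their uniqueness condition reads $2c>\lambda^2M\hat g\,(\frac{n-1}4+\frac1{6\sqrt3})$, whereas ours needs only $2c\ge\lambda^2M\hat g/(3\sqrt3)$.
A second stream studies the softmax map itself: its tight Lipschitz constant \cite{Nair}, fixed points of logit maps with affine scores \cite{Wang}, and the role of temperature in exposure games \cite{Hron}. Our analysis needs joint bounds on first and second derivatives, in a form that survives a binding budget.
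A third stream supplies general tools. Both \cite{WS} and \cite{DSN} use monotonicity in the sense of Rosen \cite{Rosen}. We use contraction in a weighted maximum norm. The links from contraction to dominance arguments \cite{Moulin} and to asynchronous convergence \cite{BT} are classical. What is new here is the exact contraction estimate and its extension to projected-gradient play.

%==============================================================================
\section{THE MEMORY MARKET GAME}

\subsection{Agents, events and capacity}
We recall the model of \cite{WS}. There are $n$ agents and a set $\E$ of $m\ge2$ events with importances $\omega\in\R_+^m$. Agent $i$ chooses $\sigma_i=(r_i,f_i)$, consisting of nonnegative preservation and suppression efforts supported on an eligibility set $\E_i\subseteq\E$. Its net effort is $y_i=r_i-f_i$. With gain $\lambda>0$, the scaled scores and the shares are
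\[
s(\sigma)=\lambda\Big(\omega+\sum_iy_i\Big),\qquad
p_e(s)=\frac{\exp s_e}{\sum_k\exp s_k}.
\]
Event $e$ receives visibility $Mp_e$, where $M>0$.

\subsection{Budgets, payoffs and equilibrium}
Given unit costs $c_r,c_f>0$ and a stake vector $\gamma_i\in\R^m$, the spending and payoff of agent $i$ are
\begin{align*}
T_i(\sigma_i)&=\sum_{e\in\E_i}\big(c_rr_i(e)^{1+\tau}+c_ff_i(e)^{1+\tau}\big),\\
U_i(\sigma)&=M\langle\gamma_i,p(s(\sigma))\rangle-T_i(\sigma_i).
\end{align*}
Its feasible set is $\Sigma_i=\{T_i\le B_i\}$ with $0<B_i<\infty$, and $\Sigma=\prod_i\Sigma_i$ is compact and convex. A \emph{Memory Market Equilibrium} (MME) is a pure Nash equilibrium. A \emph{correlated equilibrium} is a distribution on $\Sigma$ under which no agent gains by applying a measurable map $\Sigma_i\to\Sigma_i$ to its own strategy. Mixed equilibria are special cases.

Write $\osc u=\max_eu_e-\min_eu_e$ and $x_\pm=\max\{\pm x,0\}$, with the convention $0^0=1$. Put $c=\min\{c_r,c_f\}$, and call $\Delta_i=\osc\gamma_i$ the \emph{stake range} of $i$. An agent with $\Delta_i=0$ or $\E_i=\emptyset$ exerts no effort at any best response, so we assume throughout that there is no such agent.

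\begin{definition}[Coupling index]\label{def:index}
For $0<\tau\le1$ put $a=1/\tau$ and
\begin{gather*}
\mu_a=\max_{0\le x\le1}x^a(1-x)=\frac{a^a}{(a+1)^{a+1}},\\
K=a4^{-a}\sqrt{\mu_{2a}}=a\max_{0\le x\le1/4}x^a\sqrt{1-4x},\\
b_i=\Big(\frac{\lambda M\Delta_i}{(1+\tau)c}\Big)^{a},\qquad
W=\max_{e\ne k}\sum_ib_i\,|\E_i\cap\{e,k\}|.
\end{gather*}
The \emph{coupling index} is $\Gamma:=\lambda KW$.
\end{definition}

The index is proportional to $\lambda^{1+a}$ and involves neither budgets nor importances. At $\tau=1$ we have $K=1/(6\sqrt3)$, and $\Delta_i\le2\hat g$ gives
\begin{equation}\label{eq:quad}
\Gamma=\frac{\lambda^2M}{12\sqrt3\,c}\max_{e\ne k}\sum_i\Delta_i|\E_i\cap\{e,k\}|
\le\frac{L}{15\sqrt3\,c}.
\end{equation}
We compare profiles through
\[
d(\sigma,\sigma'):=\max_i\frac{\|y_i-y_i'\|_\infty}{Kb_i}.
\]
Summing the changes in net effort on two events yields
\begin{equation}\label{eq:agg}
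\osc\big(s(\sigma)-s(\sigma')\big)\le\Gamma\,d(\sigma,\sigma').
\end{equation}

%==============================================================================
\section{STRUCTURE AND DYNAMICS}

In this section $0<\tau\le1$. We fix an agent and drop its index where possible. Let $g=(\gamma_i-\min_e\gamma_i(e))/\Delta_i\in[0,1]^m$, and let a bar denote the mean under $p$. The agent's marginal benefit from net effort is $\lambda M\Delta_iw$, where
\[
w_e(s)=p_e(g_e-\bar g).
\]
We split $w$ into a scalar factor and a difference of probability vectors:
\begin{gather*}
w=\chi z,\qquad \chi=\bar g(1-\bar g)\in(0,\tfrac14],\qquad z=P-Q,\\
P_e=p_eg_e/\bar g,\qquad Q_e=p_e(1-g_e)/(1-\bar g).
\end{gather*}
An agent with a slack budget responds to $w$, while an agent with a binding budget responds only to $z$. Lemma~\ref{lem:clear} controls both through the functions
\[
\psi(x)=\max_{|x|\le v\le1/4}v\sqrt{1-4v},\quad
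\varphi(x)=\max_{|x|\le v\le1}v(1-v).
\]
The two maximands are concave, with peaks at $1/6$ and $1/2$. Hence $\psi$ and $\varphi$ are even and concave on $[-\frac14,\frac14]$ and $[-1,1]$, respectively.

\begin{lemma}[Clearing rule]\label{lem:clear}
Let a dot denote the derivative in $s$ along a direction $u$ with $\osc u\le1$. For every $e$,
\begin{enumerate}
\item[(i)] $|w_e|\le\frac14$ and $|\dot w_e|\le\psi(w_e)\le\frac1{6\sqrt3}$;
\item[(ii)] $|z_e|\le1$ and $|\dot z_e|\le\varphi(z_e)\le\frac14$;
\item[(iii)] $\|\dot z\|_1\le1$ and $\|\dot w\|_1\le\frac12$.
\end{enumerate}
\end{lemma}

\begin{proof}
By shift invariance, take $u\in[0,1]^m$. Differentiation gives
\begin{equation}\label{eq:wdot}
\dot w_e=p_e\big[(g_e-\bar g)(u_e-\bar u)-\Cov_p(g,u)\big].
\end{equation}

(i) The set $\{(x,x'):|x|\le\frac14,\ |x'|\le\psi(x)\}$ is convex and symmetric. The pair $(w_e,\dot w_e)$ is linear in $g$ and changes sign under $g\mapsto1-g$. It therefore suffices to treat $g\in\{0,1\}^m$ with $g_e=1$.

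Let $\alpha=p_e$. Let $\beta$ and $\rho$ be the masses of $\{g=0\}$ and $\{g=1\}\setminus\{e\}$, and let $u',u''\in[0,1]$ be the conditional means of $u$ on these sets, chosen arbitrarily for an empty set. Then $w_e=\alpha\beta\le(1-\rho)^2/4$ and
\[
\dot w_e=w_e\big[(1-2\alpha)u_e+(1-2\beta)u'-2\rho u''\big].
\]
The three coefficients sum to zero, so
\[
|\dot w_e|\le w_e\max\{|1-2\alpha|,\,|1-2\beta|,\,2\rho\}.
\]
Since $w_e\le\alpha(1-\alpha)$, we have $|1-2\alpha|\le\sqrt{1-4w_e}$, and likewise for $\beta$. If $\rho\le\frac25$, then also $4\rho^2\le1-(1-\rho)^2\le1-4w_e$. If $\rho>\frac25$, then $w_e<\frac16$ and
\[
2\rho w_e\le\tfrac12\rho(1-\rho)^2\le\tfrac2{27}<\tfrac1{6\sqrt3}=\psi(w_e).
\]

(ii) We have $\dot P_e=P_e\sum_{k\ne e}P_k(u_e-u_k)$, and the same formula holds for $Q$. Put $N=\max\{P_e(1-P_e),Q_e(1-Q_e)\}$. Both $\dot P_e$ and $\dot Q_e$ lie in $[N(u_e-1),Nu_e]$, so $|\dot z_e|\le N$. By symmetry assume $z_e\ge0$. Then $P_e\ge z_e$ and $1-Q_e\ge z_e$, which gives $N\le\varphi(z_e)$.

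(iii) A variable with values in $[0,1]$ has standard deviation at most $\frac12$. Thus $\|\dot P\|_1=\sum_eP_e|u_e-\langle P,u\rangle|\le\frac12$, and likewise for $Q$. By \eqref{eq:wdot} and Cauchy--Schwarz, $\|\dot w\|_1\le2\sum_ep_e|g_e-\bar g||u_e-\bar u|\le\frac12$.
\end{proof}

\subsection{Responses under a budget}
For $v\in\R^m$, consider the strictly concave problem
\begin{equation}\label{eq:lin}
\max_{\sigma_i\in\Sigma_i}\ \lambda M\Delta_i\langle v,y_i\rangle-T_i(\sigma_i).
\end{equation}
For $e\in\E_i$, let $\kappa_e=(c/c_r)^a$ if $v_e\ge0$ and $\kappa_e=(c/c_f)^a$ otherwise. Let $\kappa_e=0$ for $e\notin\E_i$, so that always $\kappa_e\in[0,1]$. The budget multiplier scales all costs by one factor. The solution of \eqref{eq:lin} is therefore $r_i=(y_i)_+$, $f_i=(y_i)_-$ with $y_i=b_iY(v)$, where
\begin{gather*}
Y(v)=\theta(v)\phi(v),\qquad \phi_e(v)=\kappa_e\sgn(v_e)|v_e|^a,\\
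\theta(v)=\min\big\{1,(Z_{\max}/Z(v))^{a/(a+1)}\big\},\\
Z(v)=\sum_e\kappa_e|v_e|^{a+1},\qquad Z_{\max}=B_i/(cb_i^{1+\tau}).
\end{gather*}
Here $\theta=1$ when $Z=0$. The map $Y$ is locally Lipschitz.

Suppose $\sigma_i$ is a best response to a possibly random $\sigma_{-i}$. At $\sigma_i$, the expected payoff has the same gradient as the objective of \eqref{eq:lin} with $v=\Ex\,w(s(\sigma))$. So $\sigma_i$ satisfies the first-order condition of that concave problem and solves it:
\begin{equation}\label{eq:foc}
y_i=b_iY\big(\Ex\,w(s(\sigma))\big),\qquad \sigma_i=((y_i)_+,(y_i)_-).
\end{equation}

The next proof uses a form of Buzano's inequality \cite{Buzano}. If $\nu$ is zero or a unit vector, then
\begin{equation}\label{eq:buz}
\big|(\xi-\langle\nu,\xi\rangle\nu)_e\big|\le\tfrac12\big(|\xi_e|+\|\xi\|_2\big).
\end{equation}
Indeed, $I-\nu\nu^\top$ is the average of $I$ and the orthogonal matrix $I-2\nu\nu^\top$.

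\begin{lemma}[Response bound]\label{lem:resp}
Let $s'\in\R^m$, and let $s$ be a bounded random vector with $\osc(s-s')\le R$ almost surely. Then, for every budget,
\[
\|Y(\Ex\,w(s))-Y(w(s'))\|_\infty\le KR.
\]
The inequality is strict if $s$ is deterministic and $R>0$.
\end{lemma}

\begin{proof}
The case $R=0$ is shift invariance. For $R>0$ and $t\in[0,R]$, put $s_t=s'+t(s-s')/R$ and
\[
v(t)=\Ex\,w(s_t),\qquad \zeta(t)=\frac{\Ex[\chi(s)z(s_t)]}{\Ex\chi(s)}.
\]
The weights in $\zeta$ do not depend on $t$. Lemma~\ref{lem:clear} and Jensen's inequality give $|\dot v_e|\le\psi(v_e)$, $|\dot\zeta_e|\le\varphi(\zeta_e)$ and $\|\dot\zeta\|_1\le1$. Since $a\ge1$, the definitions of $\psi$ and $\varphi$ then give
\begin{equation}\label{eq:joint}
a|v_e|^{a-1}|\dot v_e|\le K,\qquad |\zeta_e|^{a-1}|\dot\zeta_e|\le\mu_a.
\end{equation}

At $t=0$ and at $t=R$, the vector $v$ is a multiple of $\zeta$ by a factor in $(0,\frac14]$. The expression $\phi/Z^{a/(a+1)}$ is invariant under positive scaling. Hence, at both endpoints,
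\[
Y_e(v)=\med\{0,\ \phi_e(v),\ Y_e(\zeta/4)\}.
\]
The median is $1$-Lipschitz in the maximum norm, so it is enough to bound the change in its last two arguments. Both are Lipschitz in $t$, and the derivatives below are taken almost everywhere.

\emph{The unconstrained term.} By \eqref{eq:joint},
\[
|\phi_e(v(R))-\phi_e(v(0))|\le\int_0^Ra|v_e|^{a-1}|\dot v_e|\,dt\le KR.
\]
Let $s$ be deterministic, so that $v_e$ is real analytic on $\R$. If the integral equalled $KR$, then $|v_e|^a$ would be positive, affine and nonconstant on some interval. By analytic continuation it would remain so in the direction in which it increases. This contradicts $|v_e|\le\frac14$.

\emph{The budget term.} Evaluate $\kappa$ at $\zeta$, and put
\[
\delta_k=(\kappa_k|\zeta_k|^{a-1})^{1/2}\le1,\qquad \xi_k=\delta_k\dot\zeta_k.
\]
Differentiating the active branch of $\theta$ gives
\[
\tfrac{d}{dt}Y_e(\zeta/4)=a4^{-a}\,\theta(\zeta/4)\,\delta_e\,(\xi-\langle\nu,\xi\rangle\nu)_e .
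\]
Here $\nu=0$ on the constant branch, and on the other branch $\nu$ is the unit vector with entries $\delta_k\zeta_k/\sqrt{Z(\zeta)}$. By \eqref{eq:joint}, $\delta_e|\xi_e|\le\mu_a$ and $\|\xi\|_2^2\le\mu_a\|\dot\zeta\|_1\le\mu_a$. So \eqref{eq:buz} yields
\[
\big|\tfrac{d}{dt}Y_e(\zeta/4)\big|\le a4^{-a}\cdot\tfrac12(\mu_a+\sqrt{\mu_a}).
\]

It remains to show that this is strictly below $K$, that is, $\mu_a(1+\sqrt{\mu_a})^2<4\mu_{2a}$. Put $x=a/(a+1)$. Since $x^a\le\frac12$, we have $\mu_a\le(1-x)/2$, and so
\[
2\sqrt{\mu_a}+\sqrt x\le\sqrt{2(1-x)}+\sqrt x\le\sqrt3 .
\]
The arithmetic--geometric mean inequality now gives
\[
(1+\sqrt{\mu_a})^2(1+\sqrt x)\le(1+1/\sqrt3)^3<4.
\]
Finally, $\mu_{2a}\ge x^a(1-\sqrt x)=\mu_a/(1+\sqrt x)$.
\end{proof}

A binding budget couples all of an agent's efforts. Lemma~\ref{lem:resp} says that this coupling costs nothing in the worst-case constant.

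\subsection{Existence and uniqueness}
Let $\Phi_i(\sigma)$ be the solution of \eqref{eq:lin} at $v=w_i(s(\sigma))$. This is the agent's optimal choice when its marginal benefits are frozen at their current values.

\begin{theorem}[Unique equilibrium]\label{thm:unique}
Let $0<\tau\le1$. If $\Gamma\le1$, the MMG has exactly one MME $\sigma^\star$, and each $\sigma_i^\star$ is the unique best response to $\sigma_{-i}^\star$. If $\Gamma<1$, the point mass at $\sigma^\star$ is the only correlated equilibrium, and hence the only mixed equilibrium.
\end{theorem}

\begin{proof}
Suppose that $\sigma,\sigma'\in\Sigma$ satisfy, for each $i$, either $\sigma_i=\sigma_i'$ or both $\sigma_i=\Phi_i(\sigma)$ and $\sigma_i'=\Phi_i(\sigma')$. We claim that $\sigma=\sigma'$. Let $R=\osc(s(\sigma)-s(\sigma'))$. If $R>0$, Lemma~\ref{lem:resp} and \eqref{eq:agg} give $d(\sigma,\sigma')<R\le\Gamma d(\sigma,\sigma')$, which is impossible. So $R=0$. Then $\Phi(\sigma)=\Phi(\sigma')$, and the claim follows.

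By Brouwer's theorem, $\Phi$ has a fixed point $\sigma^\star$, and by the claim it has only one. By \eqref{eq:foc}, every MME is a fixed point. Conversely, a best response $\sigma_i'$ to $\sigma^\star_{-i}$ exists by compactness. By \eqref{eq:foc}, the claim applies to $\sigma^\star$ and $(\sigma_i',\sigma^\star_{-i})$, so $\sigma_i'=\sigma_i^\star$.

Now let $\Gamma<1$, and draw $\sigma$ from a correlated equilibrium. Testing against a countable dense set of deviations shows that, almost surely, $\sigma_i$ is a best response to the conditional law of $\sigma_{-i}$ given $\sigma_i$. Let $R$ be the essential supremum of $\osc(s(\sigma)-s(\sigma^\star))$. Applying \eqref{eq:foc} and Lemma~\ref{lem:resp} to these conditional laws gives $d(\sigma,\sigma^\star)\le R$ almost surely. By \eqref{eq:agg}, $R\le\Gamma R$. Hence $R=0$, and \eqref{eq:foc} gives $\sigma=\sigma^\star$ almost surely.
\end{proof}

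The existence claim needs no quasi-concavity hypothesis, unlike the pure-strategy part of \cite[Thm.~1]{WS}. The standard argument for maximum-norm contractions \cite{BT} also gives a dynamic statement.

\begin{corollary}[Delayed and asynchronous responses]\label{cor:async}
Let $0<\tau\le1$ and $\Gamma<1$. In round $t\ge0$, each agent either keeps its strategy or sets $\sigma_i^{t+1}=\Phi_i(\hat\sigma)$, where each block $\hat\sigma_j$ is taken from some round between $(t-D)_+$ and $t$. If every agent updates at least once in any $D$ consecutive rounds, then
\[
d(\sigma^t,\sigma^\star)\le\Gamma^{\lfloor t/(2D)\rfloor}d(\sigma^0,\sigma^\star).
\]
\end{corollary}

\begin{proof}
Lemma~\ref{lem:resp} and \eqref{eq:agg} give $d(\Phi(\hat\sigma),\sigma^\star)\le\Gamma d(\hat\sigma,\sigma^\star)$. So the error never exceeds its initial value $d_0$. Suppose it is at most $\Gamma^jd_0$ from round $2Dj$ onward. Every update from round $2Dj+D$ onward then produces a block with error at most $\Gamma^{j+1}d_0$. Each agent makes such an update before round $2D(j+1)$.
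\end{proof}

\subsection{Projected gradient play}
Let $\tau=1$, and consider the iteration studied in \cite{WS}:
\begin{equation}\label{eq:pg}
\sigma_i^{t+1}=\operatorname{Proj}_{\Sigma_i}\big\{\sigma_i^t+\eta\nabla_iU_i(\sigma^t)\big\}.
\end{equation}
By \emph{cost-normalized play} we mean the same iteration in the coordinates $(\sqrt{c_r/c}\,r_i,\sqrt{c_f/c}\,f_i)$. It coincides with \eqref{eq:pg} when $c_r=c_f$.

Lemma~\ref{lem:resp} does not apply directly. The iterates may preserve and suppress the same event, and Euclidean projection can expand the maximum norm. We handle both effects by tracking the splitting $w=\chi z$ along the trajectory.

\begin{theorem}[Convergence up to the threshold]\label{thm:pg}
Let $\tau=1$, $\Gamma<1$ and $0<\eta\le1/(2c)$. There is a constant $C$, depending on the instance and on $\eta$, such that cost-normalized play from any $\sigma^0\in\Sigma$ satisfies
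\[
\|\sigma^t-\sigma^\star\|_2\le Cq^t,\qquad q=\sqrt{1-2c\eta(1-\Gamma^2)}.
\]
In particular, $q=\Gamma$ at $\eta=1/(2c)$.
\end{theorem}

\begin{proof}
Put $h=2c\eta$. A star marks values at $\sigma^\star$.

\emph{Change of variables.} Index the coordinates of an agent by $\ell=(e,\pm)$ with $e\in\E_i$, where $+$ is preservation. Write $w_\ell=\pm w_e$ and $z_\ell=\pm z_e$, and let $\kappa_\ell$ be $c/c_r$ or $c/c_f$ accordingly. Put $X_\ell=\sigma_{i\ell}/(b_i\kappa_\ell)$, so that the budget reads $\sum_\ell\kappa_\ell X_\ell^2\le Z_{\max}$.

In cost-normalized coordinates, $\Sigma_i$ is the nonnegative part of a ball centred at zero. Projection onto it takes positive parts and then scales radially. Since $\lambda M\Delta_i=2cb_i$, we obtain
\[
X^{t+1}_\ell=\theta_t\big[(1-h)X^t_\ell+hw^t_\ell\big]_+,\qquad X^\star_\ell=\theta^\star(w_\ell^\star)_+ .
\]
Here $\theta_t,\theta^\star\in(0,1]$, and each is below one only if the resulting point exhausts the budget.

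Define $\rho_0=\frac14$ and $\rho_{t+1}=\theta_t((1-h)\rho_t+h\chi_t)\in(0,\frac14]$. Then $V^t:=X^t/\rho_t$ obeys
\[
V_\ell^{t+1}=\big[(1-h_t)V_\ell^t+h_tz_\ell^t\big]_+,\quad
h_t=\frac{h\chi_t}{(1-h)\rho_t+h\chi_t}.
\]
Put $V_\ell^\star=(z_\ell^\star)_+$, so that $X^\star=\theta^\star\chi^\star V^\star$.

\emph{Induction hypothesis.} Let $\underline h_t$ be the minimum of $h$ and of all agents' $h_t$, and define $R_{t+1}=R_t\sqrt{1-\underline h_t(1-\Gamma^2)}$. For every $h'\in[\underline h_t,1]$,
\begin{equation}\label{eq:step}
(1-h'+h'\Gamma)R_t\le\sqrt{1-h'+h'\Gamma^2}\,R_t\le R_{t+1}.
\end{equation}
We prove that, for all agents and all $\ell$,
\begin{enumerate}
\item[(a)] $\|V^t-V^\star\|_\infty\le R_t/4$ and $\|V^t-V^\star\|_2\le R_t/2$;
\item[(b)] $X_\ell^t\le(w_\ell^\star+KR_t)_+$;
\item[(c)] $\kappa_\ell|X_\ell^t-X_\ell^\star|\le KR_t$.
\end{enumerate}
Choose $R_0$ so large that these hold at $t=0$ for every $\sigma^0\in\Sigma$. Assume that they hold at $t$.

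\emph{Net efforts.} At an event $e\in\E_i$, let $\ell$ be a coordinate with $w^\star_\ell\ge0$ and let $\ell'$ be the other, so $X^\star_{\ell'}=0$. Up to sign, the error in $y_i(e)/b_i$ is
\[
\kappa_\ell(X^t_\ell-X_\ell^\star)-\kappa_{\ell'}X^t_{\ell'}.
\]
By (c), this is at most $KR_t$, and it is at least $-KR_t$ if $X^t_{\ell'}=0$. If $X^t_{\ell'}>0$, then (b) gives $X^t_{\ell'}\le KR_t-w_\ell^\star$. The error is then at least $-X_\ell^\star+w_\ell^\star-KR_t\ge-KR_t$. Thus $d(\sigma^t,\sigma^\star)\le R_t$. By \eqref{eq:agg} and Lemma~\ref{lem:clear},
\begin{equation}\label{eq:input}
\begin{gathered}
|w_e^t-w_e^\star|\le K\Gamma R_t,\qquad |z_e^t-z_e^\star|\le\Gamma R_t/4,\\
\textstyle\sum_e(z_e^t-z_e^\star)^2\le\Gamma^2R_t^2/4,
\end{gathered}
\end{equation}
where the last bound uses $\|\cdot\|_2^2\le\|\cdot\|_\infty\|\cdot\|_1$.

\emph{Proof of (a).} We have $V_\ell^\star=[(1-h_t)V_\ell^\star+h_tz_\ell^\star]_+$, so the first bound follows from \eqref{eq:step} and \eqref{eq:input}. For the second, let
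\[
G_\ell(x)=x_+^2-2xV_\ell^\star+(V_\ell^\star)^2 .
\]
This function is convex and is at least $(x_+-V_\ell^\star)^2$, with equality for $x\ge0$. Moreover, $G_{(e,+)}(x)+G_{(e,-)}(-x)=(x-z_e^\star)^2$. Hence
\begin{align*}
\|V^{t+1}-V^\star\|_2^2\le{}&(1-h_t)\|V^t-V^\star\|_2^2\\
&+h_t\textstyle\sum_e(z_e^t-z_e^\star)^2\le R_{t+1}^2/4 .
\end{align*}

\emph{Proof of (b).} If $w_\ell^\star+KR_t\ge0$, insert (b) and \eqref{eq:input} into the recursion and use \eqref{eq:step}. Otherwise $X_\ell^t=0$ and $w_\ell^t<0$, so $X_\ell^{t+1}=0$.

\emph{Proof of (c).} Let $A$ and $A^\star$ be the radial retractions of $V^{t+1}/4$ and $V^\star/4$ onto the budget set. The point $X^{t+1}$ is a feasible multiple of $V^{t+1}$ with factor at most $\frac14$. So $X^{t+1}\le A$ coordinatewise, with equality if $\theta_t<1$. Likewise $X^\star\le A^\star$, with equality if $\theta^\star<1$.

In the coordinates $\sqrt{\kappa_\ell}X_\ell$, each branch of the retraction has derivative $\theta(I-\nu\nu^\top)$, with $0<\theta\le1$ and $\nu$ zero or a unit vector. Integrating \eqref{eq:buz} along a segment and using (a) at $t+1$ gives
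\[
\kappa_\ell|A_\ell-A_\ell^\star|\le\tfrac18\big(\tfrac14+\tfrac12\big)R_{t+1}=\tfrac3{32}R_{t+1}\le KR_{t+1}.
\]
This proves the upper bound on $\kappa_\ell(X_\ell^{t+1}-X_\ell^\star)$ when $\theta^\star<1$, and the lower bound when $\theta_t<1$.

When $\theta^\star=1$, the upper bound follows from (b) at $t+1$. When $\theta_t=1$, the lower bound is trivial if $X_\ell^\star=0$. If instead $X_\ell^\star>0$, then $X_\ell^\star\le w_\ell^\star$ and
\[
X_\ell^{t+1}-X_\ell^\star\ge(1-h)(X_\ell^t-X_\ell^\star)+h(w_\ell^t-w_\ell^\star).
\]
Multiply by $\kappa_\ell$ and apply (c), \eqref{eq:input} and \eqref{eq:step}. This completes the induction.

\emph{The rate.} On the compact set $\Sigma$, every agent has $\chi\ge\underline\chi$ for some $\underline\chi>0$. So $\underline h_t\ge4h\underline\chi$, and $R_t$ decays geometrically. By (c), so does $|\chi_t-\chi^\star|$. From
\[
\rho_{t+1}-\chi^\star\le(1-h)(\rho_t-\chi^\star)+h(\chi_t-\chi^\star),
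\]
the same is true of $(\rho_t-\chi_t)_+$. Since $h-h_t\le(\rho_t-\chi_t)_+/\underline\chi$, the sum $\sum_t(h-\underline h_t)$ is bounded uniformly in $\sigma^0$. Finally, $R_{t+1}^2\le(q^2+h-\underline h_t)R_t^2$ and $q\ge\Gamma>0$. Hence $R_t=O(q^t)$, and (c) gives the result.
\end{proof}

The step range in Theorem~\ref{thm:pg} does not shrink as $\Gamma$ approaches one. A cruder estimate covers the unscaled iteration with unequal costs, as well as longer steps.

\begin{proposition}[Unscaled play]\label{prop:euclid}
Let $\tau=1$. In the norm $\max_i\|\sigma_i\|_2/b_i$, the map \eqref{eq:pg} is Lipschitz with constant
\[
q'=\max\{|1-2\eta c_r|,\,|1-2\eta c_f|\}+10\eta c\Gamma .
\]
If $q'<1$, its iterates converge to $\sigma^\star$ at rate $q'$. This holds, in particular, when $\Gamma<\frac15$ and $0<\eta\le1/(c_r+c_f)$.
\end{proposition}

\begin{proof}
Take two profiles at distance $\varepsilon$ in this norm. By \eqref{eq:agg}, $\osc(s-s')\le\sqrt2\,\Gamma\varepsilon/K$. Lemma~\ref{lem:clear} gives $\|\dot w\|_2^2\le K/2$, so $\|w-w'\|_2\le\Gamma\varepsilon/\sqrt K$. The benefit part of $\nabla_iU_i$ is $2cb_i(w,-w)$ restricted to $\E_i$. It therefore changes by at most $\sqrt{8/K}\,cb_i\Gamma\varepsilon\le10cb_i\Gamma\varepsilon$. The identity and the cost part together give the first term of $q'$, and projection is nonexpansive on each block. If $q'<1$, then $\Gamma<\frac15$. So $\sigma^\star$ exists, and it is a fixed point by its first-order conditions.
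\end{proof}

Proposition~\ref{prop:euclid} covers every gain and step allowed by \cite[Thm.~2]{WS}. Assume \eqref{eq:old}, and write $\underline L=2c-L$ and $\overline L=2\max\{c_r,c_f\}+L$. By \eqref{eq:quad}, $10c\Gamma<L$, so
\[
q'<\max\{1-\eta\underline L,\ \eta\overline L-1\}\le\big(1-2\eta\underline L+\eta^2\overline L^2\big)^{1/2}.
\]
The last expression is the rate obtained there in the Euclidean norm.

%==============================================================================
\section{MULTIPLICITY BEYOND THE THRESHOLD}

\subsection{Exactness of the index}
The worst case arises when all agents favour the same event.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $0<\tau\le1$ and $c_r=c_f$. Fix any $n,m,M,\lambda$, eligibility sets $\E_i$ and ranges $\Delta_i$ for which $\Gamma>1$, and any budgets $B_i>M\Delta_i$. Then there are stakes with these ranges, and importances $\omega\in\R_+^m$, for which the MMG has at least two MMEs.
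\end{theorem}

\begin{proof}
Let $e\ne k$ attain the maximum in $W$. Give agent $i$ stake $\Delta_i$ in $e$ and zero elsewhere. Then
\[
\Psi(\sigma)=Mp_e(s(\sigma))-\sum_iT_i(\sigma_i)/\Delta_i
\]
is a weighted potential \cite{MS}, so each of its maximizers is an MME. Suppose that the MME is unique for every $\omega\in\R_+^m$, and hence, by shift invariance, for every $\omega\in\R^m$. As the unique maximizer of $\Psi$ on a compact set, it depends continuously on $\omega$.

Fix $s\in\R^m$. The map $\omega\mapsto s/\lambda-\sum_iy_i(\omega)$ is continuous and bounded, so it has a fixed point by Brouwer's theorem. Thus every positive share vector occurs at a maximizer of $\Psi$ for some $\omega$. All budgets are slack there, since comparison with zero effort gives $T_i\le M\Delta_i<B_i$.

Let $v\in(0,\frac14)$ satisfy $av^a\sqrt{1-4v}=K$, and write $v=\pi(1-\pi)$ with $\pi<\frac12$. Choose importances along which $p_e\to\pi$ and $p_k\to1-\pi$. Then $w_e=p_e(1-p_e)\to v$ and $w_k=-p_ep_k\to-v$. By \eqref{eq:foc}, each eligible effort $r_i(e)$ or $f_i(k)$ tends to $b_iv^a$.

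Multiply all of these efforts by $1+t$, which is feasible for small $|t|$. The speed of $s_e-s_k$ tends to $\lambda Wv^a$. Using $c(1+\tau)b_i^\tau=\lambda M\Delta_i$, the second derivative of $\Psi$ at $t=0$ tends to
\begin{multline*}
M(\lambda Wv^a)^2\,v\sqrt{1-4v}-\tau\lambda MWv^{a+1}\\
=\tau\lambda MWv^{a+1}(\Gamma-1)>0 .
\end{multline*}
This contradicts maximality.
\end{proof}

Adding a constant to an agent's stakes changes no incentives. So the construction applies with stakes $\hat g$ on $e$ and $-\hat g$ elsewhere. These have the reputational form used in \cite{WS}, with every agent named in every event and no rivalry. Under full eligibility, \eqref{eq:quad} is then an equality. Hence the best constant that can replace $5$ in the uniqueness condition \eqref{eq:old} is exactly $2/(3\sqrt3)\approx0.385$, for every $n$ and $m$.

\subsection{Other cost exponents}
Two cases remain. The first assertion below extends the corner condition of \cite[Lemma~2(ii)]{WS} to general stakes.

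\begin{proposition}[Linear and superquadratic costs]\label{prop:other}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\tau=0$. If $\lambda M\max_i\Delta_i\le4c$, zero effort is strictly dominant for every agent. If this inequality fails, $c_r=c_f$ and all $B_i>M\Delta_i$, then some stakes with these ranges and some importances give at least two MMEs.
\item[(ii)] Let $\tau>1$ and $c_r=c_f$. Take three equally important events and two agents with a common budget $B$, $\E_i=\{e_i\}$, $\gamma_1=(0,-\hat g,\hat g)$ and $\gamma_2=(-\hat g,0,\hat g)$. Put $y_{\max}=(B/c)^{1/(1+\tau)}$. For all $M,\hat g>0$ and every $0<\lambda\le\tau/y_{\max}$, there are at least two MMEs.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Since $|w_e|\le\frac14$, a net effort $y_i$ raises the agent's benefit by at most $\lambda M\Delta_i\|y_i\|_1/4\le T_i$. For $y_i\ne0$ the first bound is strict, because a bounded analytic function on $\R$ cannot be affine and nonconstant on an interval. A nonzero strategy with $y_i=0$ has positive cost and no benefit.

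For the converse, let $\lambda M\Delta_i>4c$ and choose $e\in\E_i$. If the MME were always unique, the first two paragraphs of the proof of Theorem~\ref{thm:sharp}, applied to this $e$, would give an MME with $p_e=\frac12$ and slack budgets. There, raising $r_i(e)$ has marginal payoff $\lambda M\Delta_i/4-c>0$, a contradiction.

(ii) Using both kinds of effort at once is dominated, so each agent chooses a scalar $y_i\in[-y_{\max},y_{\max}]$. The game is symmetric. With $N=1+\exp(\lambda y_1)+\exp(\lambda y_2)$,
\[
U_1=M\hat g\,\frac{1-\exp(\lambda y_2)}{N}-c|y_1|^{1+\tau}.
\]
So $(0,0)$ is an MME. If $y_2>0$, negative $y_1$ is worse than zero. For $y_1>0$, the ratio of marginal benefit to marginal cost is
\[
H(y_1,y_2)=\frac{M\hat g\lambda(\exp(\lambda y_2)-1)\exp(\lambda y_1)}{c(1+\tau)\,y_1^\tau N^2}.
\]
It is strictly decreasing in $y_1$, since $\partial_1\log H<\lambda-\tau/y_1\le0$. As $\tau>1$, we have $H(y,y)\to\infty$ when $y\downarrow0$. So either $H(y,y)=1$ for some $y\in(0,y_{\max}]$, or $H(y,y)>1$ at $y=y_{\max}$. In both cases $y$ is a best response to itself, and $(y,y)$ is a second MME.
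\end{proof}

Low gain thus guarantees uniqueness in every instance precisely when $\tau\le1$. Steeper costs have no curvature at zero effort, so even weak coupling can sustain a second equilibrium.

%==============================================================================
\section{NUMERICAL OBSERVATIONS}

Table~\ref{tab:gain} evaluates the conditions at $\tau=1$, $M=100$ and unit costs. Its entries come from the formulas, without simulation. The first two rows are the instances of \cite{WS}. In the six-event instance, three agents of range $5$ each act on one of two events, so $\Gamma\approx72.17\lambda^2$. In the rivalry instance, agents of ranges $8$ and $9$ both act on two events, so $\Gamma\approx163.6\lambda^2$. In the last row, each agent acts only on its own event, where it has its only stake, equal to $5$.

\begin{table}[!t]
\centering\footnotesize
\caption{Gains up to which uniqueness is certified.}
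\label{tab:gain}
\begin{tabular}{lccc}
\toprule
Instance & \cite{WS} & \cite{DSN} & Theorem~\ref{thm:unique}\\
\midrule
Six events & $0.0163$ & -- & $0.1177$\\
Rivalry & $0.0200$ & -- & $0.0781$\\
Own events, $n=100$ & $0.0028$ & $0.0126$ & $0.1441$\\
\bottomrule
\end{tabular}
\end{table}

\textit{Platform design:}
The best quadratic-cost design reported in \cite{WS} for six events has $\lambda=0.117$. It lies outside their certified region, and its equilibrium is selected numerically. Here $\Gamma\approx0.988$. So the equilibrium is unique even among correlated equilibria, and projected-gradient play with $\eta\le\frac12$ converges to it from every start.

\textit{Rates:}
For six events with $\lambda=0.016$ and $\eta=0.01$, \cite{WS} certifies a rate of $0.99997$ and observes $0.980$. Proposition~\ref{prop:euclid} certifies $0.982$. At $\eta=\frac12$, Theorem~\ref{thm:pg} certifies $0.0185$.

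%==============================================================================
\section{CONCLUSIONS}

For $0<\tau\le1$ and equal unit costs, $\Gamma\le1$ is the exact worst-case condition for a unique pure equilibrium in the Memory Market Game. With equal quadratic costs, projected-gradient play converges everywhere strictly below this threshold. A particular instance may still have a unique equilibrium above it. For unequal unit costs, we have shown only that the condition is sufficient, and our guarantee for unscaled gradient play stops at $\Gamma<\frac15$. Exact thresholds in that case remain open.

\end{document}
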